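# Many for All: Accomplice Coalitions and the Golden Ratio in Random Matching Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Under men-proposing deferred acceptance, a man can sometimes reorder his list so that some women gain while he loses nothing. We ask how much such *no-regret accomplices* can achieve together. For $n$ men and $n$ women with complete, independent, uniformly random lists, the answer is governed by the golden ratio $\varphi$. With high probability, only a fraction $\varphi^{-2}+o(1)\approx 0.382$ of the women can be helped by any no-regret coalition of men, and the women's average rank can improve by a factor of at most $\varphi+o(1)$. One coalition of at most $(\ln n)/\varphi$ men, each moving a single woman in his list, attains both bounds asymptotically and hurts no woman.

For manipulations that hurt no woman, we determine how the gain depends on the size of the coalition and on the pool from which it is recruited. We also show that the largest possible number of beneficiaries has logistic fluctuations of order $n/\ln n$.

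## 1 Introduction

The deferred acceptance (DA) algorithm of Gale and Shapley (1962) strongly favors the proposing side. In a uniformly random market with $n$ agents on each side, the men give their partners an average rank of about $\ln n$, and the women about $n/\ln n$ (Pittel, 1989). The women therefore have much to gain from manipulation.

One way to gain is through an *accomplice*: a man who misreports on their behalf without worsening his own match (Bendlin and Hosseini, 2019; Hosseini et al., 2021). Hosseini, Umar and Vaish (2022) introduced the *one for all* problem, in which a single accomplice acts for all women. They proved that he has a strategy that is best for every woman at once, and that it only moves women up in his list.

**From one accomplice to many.** How much of the proposers' advantage can be handed to the women if *any number* of men will help, provided that none of the helpers loses? An accomplice must keep a partner at least as good as before, whereas each woman who gains displaces a man. It is thus not clear whether a large coalition can help almost every woman or almost none. We show that in random markets it can help a constant fraction, and we find the constant.

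| Who misreports? | How? | Women's average rank | Reference |
|---|---|---|---|
| Nobody | n/a | $n/\ln n$ | Pittel (1989) |
| One woman | Truncation | $(\ln n)^2$ in expectation | Kupfer (2026) |
| $\frac12\ln n$ women in expectation | Truncation | $\ln n$ (women-optimal) | Ndiaye et al. (2021) |
| Any set of men | Permutation, no regret | $n/(\varphi\ln n)$ | **This paper** |
| $c\ln n$ men | Permutation, no regret, no woman hurt | $n/(\tau^*\ln n)$ | **This paper** |

*Table 1: Asymptotic effect of manipulation in uniformly random markets. The last two rows refer to the best coalition, and $\tau^*$ is defined in Section 4.2.*

**Our contributions.** The following results hold in balanced markets with complete, uniformly random lists. The coalition is chosen with knowledge of the preferences.

- **The golden ratio.** With high probability, the women who can be helped by some no-regret coalition of men form a fraction $\varphi^{-2}+o(1)$ of all women. At most $(\ln n)/\varphi$ accomplices can help almost all of them at once, while preserving stability (Theorem 2).
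- **Small coalitions.** For manipulations that hurt no woman, we find the limiting fraction that can be helped by $c\ln n$ accomplices drawn from a fixed pool of $\rho n$ men (Theorem 1). It is zero for coalitions of size $o(\ln n)$, and also for coalitions of any size that only move women up.
- **Fluctuations.** The largest number of women helped by a no-regret coalition, suitably centered and scaled, converges to the logistic distribution (Theorem 3).

The proofs rest on an *overlap law*. Simultaneously for all comparable pairs of stable matchings, the fraction of couples they share is essentially the ratio of the men's total costs in them (Lemma 4).

**Related Work.** Hosseini et al. (2021, 2022) study accomplices in random markets by simulation, and suggest multiple accomplices as a direction for research. Huang (2006) studies coalitions of men who misreport for the benefit of men. Permutation manipulation by women is treated by Teo et al. (2001), Kobayashi and Matsui (2010), and Shen et al. (2021). The importance of women who receive only one proposal is familiar from that literature, and our *anchors* generalize them. Ortega et al. (2026) compute the expected number of such women. In random markets, women who may declare men unacceptable are very powerful (Kupfer, 2020, 2026; Ndiaye et al., 2021).

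Our estimates use the integral for the probability of stability due to Knuth (1976) and developed by Pittel (1989, 1992). Versions for pairs of matchings and for rotations appear in Lennon and Pittel (2009) and Pittel (2019). Ashlagi et al. (2023) also describe all stable matchings of a random market simultaneously. Deleting and reinserting a woman, as we do in Appendices B.5 and B.6, is also used by Kupfer (2026).

## 2 Preliminaries

**Stable matchings.** There are $n$ men $M$ and $n$ women $W$, with strict and complete preferences $\succ$. A pair $(m,w)$ *blocks* a matching $\nu$ if $w\succ_m\nu(m)$ and $m\succ_w\nu(w)$. A perfect matching with no blocking pair is *stable*. We write $\alpha\le\beta$ if every woman weakly prefers $\beta$ to $\alpha$. The set of men whose partners differ in $\alpha$ and $\beta$ is $D(\alpha,\beta)$.

**Deferred acceptance.** In DA, unmatched men propose down their lists, and each woman holds her best offer so far. The order of proposals does not affect the outcome. The run ends when the last woman gets her first offer, so *some woman receives exactly one proposal*. Throughout, $\mu$ denotes the outcome under truthful reports.

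**Proposition 1** (Gale and Shapley, 1962; McVitie and Wilson, 1971; Conway, in Knuth, 1976). *The stable matchings form a lattice under $\le$, with least element $\mu$. For stable $\alpha,\beta$, we have $\alpha\le\beta$ if and only if every man weakly prefers $\alpha$. The meet $\alpha\wedge\beta$ gives each man the better of his two partners, and the join $\alpha\vee\beta$ gives him the worse.*

We say that $\beta$ *covers* $\alpha$ if $\alpha<\beta$ and no stable matching lies strictly between them.

**Proposition 2** (Irving and Leather, 1986; Gusfield and Irving, 1989). *If $\beta$ covers $\alpha$ and $m\in D(\alpha,\beta)$, then $\beta(m)$ is the first woman after $\alpha(m)$ on $m$'s list who prefers $m$ to her $\alpha$-partner. In particular, no pair $(m,w)$ has both $w\succ_m\beta(m)$ and $m\succ_w\alpha(w)$.*

**Manipulation.** In a *manipulation*, a set of men, the *accomplices*, submit permutations of their lists. Everyone else is truthful. Let $\nu$ be the DA outcome.

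- The manipulation *helps* $w$ if $\nu(w)\succ_w\mu(w)$.
- It is *no-regret* if $\nu(a)\succeq_a\mu(a)$ for every accomplice $a$.
- It is *many-for-all* if it is no-regret and no woman is worse off than in $\mu$.

An accomplice $a$ *pushes down* $w$ if $w\succ_a\mu(a)$ but he reports her below $\mu(a)$.

**Random markets.** We generate uniformly random lists from independent uniform costs $X_{mw},Y_{mw}\in[0,1]$. Man $m$ ranks the women by increasing $X_{mw}$, and woman $w$ ranks the men by increasing $Y_{mw}$. For a matching $\nu$, put
$$x_m(\nu)=X_{m\nu(m)},\quad y_w(\nu)=Y_{\nu(w)w},\quad s(\nu)=\sum_m x_m(\nu),\quad t(\nu)=\sum_w y_w(\nu).$$
We call $s(\nu)$ the *level* of $\nu$. It increases along the lattice order. We use the abbreviations
$$L=\ln n,\qquad \delta=n^{-1/5},\qquad h=L^3/n,\qquad \varphi=(1+\sqrt5)/2.$$
An event holds *with high probability* (w.h.p.) if its probability tends to $1$. Following Knuth et al. (1990), it holds *quite surely* (q.s.) if it fails with probability $n^{-\omega(1)}$.

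Proofs not given in the text appear in the Appendix.

## 3 Many for All: What a Coalition Can Reach

The results of this section hold for every preference profile. A single accomplice never needs to push anyone down (Hosseini et al., 2022). This is no longer true for two.

**Example 1 (Pushing down helps a coalition).** The truthful outcome is underlined.
$$\begin{array}{lllllclllll}
m_1:&\underline{w_1}&w_4&w_2^*&w_3&\qquad&w_1:&m_2^*&m_3&\underline{m_1}&m_4\\
m_2:&\underline{w_2}&w_1^*&w_3&w_4&&w_2:&m_1^*&\underline{m_2}&m_3&m_4\\
m_3:&\underline{w_3^*}&w_1&w_2&w_4&&w_3:&\underline{m_3^*}&m_4&m_1&m_2\\
m_4:&w_3&\underline{w_4^*}&w_1&w_2&&w_4:&\underline{m_4^*}&m_1&m_2&m_3
\end{array}$$
If $m_3$ alone moves $w_1$ to the top, he ends up with $w_1$ and incurs regret. If $m_4$ also moves $w_3$ to the bottom, DA returns the starred matching. Both accomplices keep their partners, and every woman gets her first choice. ∎

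What matters about $w_3$ is that none of the men who want her changes partner.

**Suitors and anchors.** Let $\nu$ be stable. A man $m$ is a *suitor* of $w$ at $\nu$ if $w\succeq_m\nu(m)$. In particular, her partner is a suitor. We call $w$ an *anchor* of $\nu$ if each of her suitors has the same partner in $\nu$ as in $\mu$. The suitors of an anchor are exactly the men who propose to her in the truthful run. An anchor of $\nu$ is also an anchor of every stable matching below $\nu$.

Our first lemma shows that anchors are necessary.

**Lemma 1.** *Let $\nu$ be the outcome of a no-regret manipulation, and let $\nu^+$ give each woman the better of her partners in $\mu$ and $\nu$. Then $\nu^+$ is a stable matching and has an anchor $w$. If the manipulation is many-for-all, then $\nu^+=\nu$, and $w$ can be chosen so that all her suitors other than her partner are accomplices who push her down.*

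Conversely, an anchor suggests a strategy. For distinct women $w,z$, the *simple strategy* $(w,z)$ is as follows. Every man rejected by $w$ in the truthful run moves $w$ to the bottom of his list, and $\mu(w)$ moves $z$ to the top of his. We also count truth-telling as simple.

**Lemma 2.** *Let $w$ be an anchor of a stable matching $\nu$, let $b=\mu(w)$, and let $z$ satisfy $\nu(z)\succ_z b$. Then the simple strategy $(w,z)$ is many-for-all. Its outcome $\nu'$ is stable and satisfies $\nu'\le\nu$ and $\nu'(z)\succ_z b$.*

## 4 Many for All in Random Markets: The Golden Ratio

We now determine how high in the lattice a matching with an anchor can lie.

### 4.1 How Stable Matchings Overlap

We begin with single matchings. The next lemma is essentially classical. Part (a) is Pittel's (1992) law of the hyperbola in terms of costs, and part (c) rests on Wilson's (1972) coupon collector argument. We prove the form that we need.

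**Lemma 3.**

*(a) Q.s., every stable $\nu$ has $s(\nu)t(\nu)=(1+O(\delta))n$, and the women's average rank in $\nu$ is $t(\nu)+O(\sqrt n\,L)$.*

*(b) Q.s., every stable $\nu$ with $s(\nu)\le 3L$ has $x_m(\nu)\le h$ for all $m$.*

*(c) The variable $s(\mu)-L$ converges in distribution to $G$, where $\Pr(G\le g)=\exp(-e^{-g})$. Q.s., $s(\mu)\ge L-\sqrt L$ and some stable matching has level above $3L$.*

The next lemma relates two stable matchings through their levels.

**Lemma 4 (Overlap law).** *Fix $P\subseteq M$. Q.s., the following hold for all stable $\alpha\le\beta$, with $D=D(\alpha,\beta)$ and $\lambda=s(\alpha)/s(\beta)$.*

*(a) $|D|=(1-\lambda+O(\delta))\,n$.*

*(b) $\sum_{m\in P\setminus D}x_m(\alpha)=\big(\lambda|P|/n+O(\delta)\big)\,s(\alpha)$.*

*(c) If $\beta$ covers $\alpha$, then $\lambda\ge1-\delta$.*

*(d) If $s(\beta)\le3L$ and $\lambda\le1-n^{-1/6}$, then for every man $b\notin D$ there is a woman $z$ with $\beta(z)\succ_z b\succ_z\alpha(z)$.*

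Part (a) forces the lattice to be almost a chain.

**Lemma 5.** *Q.s., for every nonempty family of stable matchings, the level of its meet is at least $1-n^{-1/11}$ times its smallest level. The level of its join is at most $1+n^{-1/11}$ times its largest level.*

As a result, promoting one well-chosen woman carries the whole market almost to a given anchored matching.

**Lemma 6.** *Q.s., the following holds whenever $w$ is an anchor of a stable $\nu$ with $s(\nu)\le3L$. Either truth-telling or some simple strategy $(w,z)$ is many-for-all and has an outcome of level at least $(1-n^{-1/12})s(\nu)$.*

### 4.2 How Far Anchors Survive

Here is the intuition. At level $\tau L$, a woman has about $\tau L$ suitors. By Lemma 4(b), men who still have their $\mu$-partners account for about $L/\tau$ of them. She should thus be an anchor with probability about $n^{-(\tau-1/\tau)}$. The last anchor should disappear when $\tau-1/\tau=1$, that is, at $\tau=\varphi$.

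We prove this in a form that also allows limits on the coalition. Fix a *pool* $P\subseteq M$ and a *budget* $k$ before the preferences are drawn, with
$$|P|/n\to\rho\in(0,1],\qquad k/L\to c\in[0,\infty].$$
For $\tau\ge1$, with the convention $0\ln 0=0$, let
$$F(\tau)=\begin{cases}\tau-c+c\ln(c\tau/\rho)&\text{if }c\tau<\rho,\\ \tau-\rho/\tau&\text{otherwise.}\end{cases}$$
The function $F$ is continuous and strictly increasing, with $F(1)\le1$ and $F(\tau)\ge\tau-1/\tau$. Let $\tau^*\in[1,\varphi]$ be the solution of $F(\tau^*)=1$. Note that $\tau^*=1$ exactly when $c=0$.

**Lemma 7.** *Let $\tau$ be a constant.*

*(a) If $1<\tau<\tau^*$, then w.h.p. some stable matching of level $(\tau+o(1))L$ has an anchor with at most $k$ suitors, all in $P$.*

*(b) If $\tau>\tau^*$, then w.h.p. no stable matching of level at least $\tau L$ has an anchor whose suitors, apart from her partner, all lie in $P$ and number at most $k$.*

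Call a manipulation *admissible* if it is many-for-all and has at most $k$ accomplices, all in $P$. Admissible outcomes are stable by Lemma 1. Let $\nu^*$ be their join. It gives each woman the best partner that she can obtain through any admissible manipulation.

**Theorem 1.** *In a uniformly random market, the following hold w.h.p.*

*(a) The number of women who strictly prefer $\nu^*$ to $\mu$ is $(1-1/\tau^*+o(1))n$, and the women's average rank in $\nu^*$ is $(1+o(1))\,n/(\tau^*\ln n)$.*

*(b) Some admissible simple strategy gives all but $o(n)$ women their $\nu^*$-partners, and achieves the same asymptotic average rank.*

*Proof.* By Lemmas 1 and 7(b), every admissible outcome has level at most $(\tau^*+o(1))L$. By Lemma 5, so does $\nu^*$. By Lemmas 7(a) and 6, some admissible simple strategy has an outcome $\nu'$ of level at least $(\tau^*-o(1))L$. If $\tau^*=1$, truth-telling serves this purpose.

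Since $\nu'\le\nu^*$, both matchings have level $(\tau^*+o(1))L$, while $s(\mu)=(1+o(1))L$. Lemma 4(a), applied to $(\mu,\nu^*)$ and to $(\nu',\nu^*)$, gives the counts. Lemma 3(a) gives the ranks. ∎

For example, with $\rho=1$, a budget of $0.1\ln n$ helps about $23\%$ of the women in the limit. The fraction increases strictly with $c$ until $c=1/\varphi$, and is constant afterwards. With an unlimited budget, $\tau^*=(1+\sqrt{1+4\rho})/2$.

Our main result shows that the gain at $\rho=1$ and $c=1/\varphi$ cannot be exceeded, even by coalitions that are willing to hurt some women.

**Theorem 2.** *In a uniformly random market, the following hold w.h.p.*

*(a) The number of women who are helped by at least one no-regret manipulation is $(\varphi^{-2}+o(1))n$. Every no-regret manipulation leaves the women with average rank at least $(1-o(1))\,n/(\varphi\ln n)$.*

*(b) Some simple many-for-all strategy with at most $(\ln n)/\varphi$ accomplices helps $(\varphi^{-2}+o(1))n$ women and gives the women average rank $(1+o(1))\,n/(\varphi\ln n)$. It can be found in $O(n^4)$ time.*

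*Proof.* Take $P=M$ and $k=n$, so that $\tau^*=\varphi$. By Lemmas 7(b) and 5, the join $\eta$ of all stable matchings with an anchor has level at most $(\varphi+o(1))L$. By Lemma 1, every woman weakly prefers $\eta$ to every no-regret outcome. Since $1-1/\varphi=\varphi^{-2}$, Lemma 4(a) bounds the number of women helped, and Lemma 3(a) bounds the average rank.

Now apply Theorem 1 with $P=M$ and $k=\lfloor L/\varphi\rfloor$, for which again $\tau^*=\varphi$. This gives (b) and the remaining inequality in (a). To find the strategy, run DA on each of the $O(n^2)$ simple strategies and keep the admissible one that helps the most women. By Lemma 4(a), its outcome has level $(\varphi+o(1))L$. ∎

By symmetry, the probability that a given woman can be helped by some no-regret coalition of men tends to $\varphi^{-2}$.

**Remark 1 (Pushing down is essential).** By Lemma 1, the upper bound in Theorem 1 needs $k$ to limit only the number of accomplices who push someone down. Many-for-all manipulations without push downs therefore help only $o(n)$ women w.h.p., however many men take part.

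**Remark 2 (Women in the coalition).** The upper bounds persist if women may also permute their lists, provided that the outcome $\nu$ is stable for the true preferences. In that case no-regret accomplices keep their partners, by Proposition 1. Let $w$ receive only one proposal. Her suitors other than $\nu(w)$ are accomplices who pushed her down, so they keep their partners. Since $\mu(w)$ is a suitor, it follows that $\mu(w)=\nu(w)$. Thus $w$ is an anchor of the kind given by Lemma 1.

### 4.3 Fluctuations

The convergence to $\varphi^{-2}$ is slow, and the error has a limit law.

**Theorem 3.** *Let $N$ be the largest number of women helped by a no-regret manipulation in a uniformly random market. For every real $r$,*
$$\Pr\left(\frac Nn\le\frac1{\varphi^2}+\frac{r}{(1+\varphi^2)\ln n}\right)\longrightarrow\frac1{1+\varphi e^{-r}}.$$
*The same holds if the maximum is taken over simple many-for-all strategies only.*

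## 5 Concluding Remarks

In balanced uniformly random markets, no-regret accomplices can improve the women's average rank by the factor $\varphi$ and asymptotically no more. Logarithmically many men suffice for this.

Theorem 1 assumes that no woman is hurt, and we have not determined whether its trade-off survives without that assumption. It would also be interesting to know what replaces the golden ratio when preferences are correlated.

# Appendix

## A Omitted Material from Section 3

### A.1 Proof of Lemma 1

We start with a variant of the standard decomposition of two matchings. Call a man a *gainer* if he strictly prefers $\nu$ to $\mu$, and a *loser* if he strictly prefers $\mu$. Losers are truthful, by the no-regret assumption.

Let $m$ be a gainer, $u=\nu(m)$ and $m'=\mu(u)$. Stability of $\mu$ gives $m'\succ_u m$. If $m'$ were a loser, he would have proposed to $u$ in the manipulated run, and she would not end up with $m$. So $m'$ is a gainer. Hence $\mu$ and $\nu$ match the gainers to the same set of women, all of whom prefer $\mu$.

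It follows that $\mu$ and $\nu$ also match the losers to the same set of women. Each of these women rejects her $\mu$-partner in the manipulated run, and so prefers $\nu$. Thus $\nu^+$ is the matching that gives the losers their $\nu$-partners and all other men their $\mu$-partners.

Suppose $u\succ_m\nu^+(m)$. Then $u$ rejects $m$ in the manipulated run if he is a loser, and in the truthful run otherwise. In both cases $\nu^+(u)\succ_u m$, so $\nu^+$ is stable.

Let $w$ receive exactly one proposal in the manipulated run. She rejects nobody, so no loser strictly prefers her to his $\nu$-partner. In particular $\mu(w)$ is not a loser, and $\nu^+(w)=\mu(w)$. Hence no loser is a suitor of $w$ at $\nu^+$, and $w$ is an anchor.

If no woman is hurt, then $\nu^+=\nu$. A suitor $m\ne\nu(w)$ then prefers $w$ to $\nu(m)=\mu(m)$ but does not propose to her. He must have pushed her down. ∎

### A.2 Proof of Lemma 2

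The matching $\nu$ is stable for the reported profile. Indeed, the only possible new blocking pair is $(b,z)$, and $z$ prefers $\nu(z)$. By Proposition 1, $\nu'\le\nu$, and every man reports his $\nu'$-partner weakly above his $\nu$-partner. Only $b$ reports $w$ weakly above his $\nu$-partner, so $\nu'(w)=b$. Since $b$ first proposes to $z$, she rejects him, and $\nu'(z)\succ_z b$.

A pair that blocks $\nu'$ for the true profile but not for the reported one must have the form $(a,w)$, where $a$ pushed $w$ down. But $w$ rejected $a$ in the truthful run, so she prefers $b$. Hence $\nu'$ is stable for the true profile, and $\mu\le\nu'\le\nu$. Every accomplice is a suitor of the anchor $w$. He therefore has the same partner in $\mu$ and $\nu$, and so also in $\nu'$. ∎

## B Omitted Material from Section 4

If some matching has level below $n^{-2}$, then every man has a cost below $n^{-2}$. This has probability at most $n^{-n}$. In all expected counts below, we therefore restrict to levels in $[n^{-2},n]$. Over this range, $\int ds/s=3L$.

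### B.1 Proof of Lemma 3

Fix a matching $\nu$ and condition on its costs $x,y$, whose sums are $s,t$. It is stable with probability
$$\prod_{(m,w)\notin\nu}(1-x_my_w)\le\exp\big(-st+\min(s,t)\big).$$
For $\theta\in(0,1]$ and a set $\mathcal S$ of cost vectors, integration over the positive orthant gives
$$n!\int_{\mathcal S}e^{-\theta st}\,dx\,dy=\theta^{-n}\,n\int\Pr\nolimits_s(\mathcal S)\,\frac{ds}s.\tag{1}$$
Under $\Pr_s$, the vectors $x/s$ and $y/t$ are uniform on the simplex, $\theta st$ has the $\mathrm{Gamma}(n)$ distribution, and these three are independent.

**(a)** We have $\min(s,t)\le\sqrt{st}\le st/\sqrt n+\sqrt n$. So we may use (1) with $\theta=1-n^{-1/2}$, at the price of a factor $e^{\sqrt n}\theta^{-n}=e^{O(\sqrt n)}$. A $\mathrm{Gamma}(n)$ variable differs from $n$ by more than $\delta n$ with probability $e^{-\Omega(n^{3/5})}$. The expected number of stable matchings that violate the product formula is thus $n^{-\omega(1)}$.

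By the Dvoretzky–Kiefer–Wolfowitz inequality, q.s. $|\{m:Y_{mw}\le y\}|=ny+O(\sqrt n\,L)$ for all $w$ and all $y\in[0,1]$. Averaging over $w$ gives the statement about ranks.

**(b)** When $s\le3L$, we use (1) with $\theta=1$, at the price of a factor $e^s\le n^3$. The claim follows from
$$\Pr\nolimits_s\big(\max_m x_m>h\big)\le n\,e^{-(n-1)h/s}=n^{-\omega(1)}.$$

**(c)** The variables $\xi_{mw}=-\ln(1-X_{mw})$ are independent standard exponentials. Run DA with one active man at a time. His personal clock advances only while he is active, and he proposes to $w$ when it reaches $\xi_{mw}$. The total running time is $\Xi=\sum_m\xi_{m\mu(m)}$.

While $i$ women have had no proposal, the next of them receives one at rate $i$, by memorylessness. Hence $\Xi$ is distributed as the maximum of $n$ standard exponentials. In particular, $\Xi-L$ converges in distribution to $G$, and q.s. $L-\sqrt L+1\le\Xi\le L^2$.

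We always have $s(\mu)\le\Xi$. By (b), q.s. $\Xi-s(\mu)=o(1)$ whenever $s(\mu)\le3L$. This proves the claims about $s(\mu)$. By symmetry, the women-optimal stable matching q.s. has $t\le L^2$. By (a), its level exceeds $3L$. ∎

### B.2 Proof of Lemma 4

**A first moment bound for pairs.** Fix matchings $\alpha\ne\beta$, and let $\ell=|D|$. Condition on the costs of the pairs in $\alpha\cup\beta$, which we call the *edge costs*. Write $x,y,s,t$ for $\alpha$ and $x',y',s',t'$ for $\beta$.

If $\alpha<\beta$ are stable, then $\Delta x=x'-x$ and $\Delta y=y-y'$ are nonnegative. They are supported on $D$ and $\alpha(D)$, respectively. We use $x,\Delta x,y',\Delta y$ as the $2n+2\ell$ coordinates of the edge costs.

A pair $(m,w)\notin\alpha\cup\beta$ blocks one of the two matchings exactly when $(X_{mw},Y_{mw})$ lies in $[0,x_m]\times[0,y_w]\,\cup\,[0,x'_m]\times[0,y'_w]$. This region has area $q_{mw}=x_my_w+\Delta x_m\,y'_w$. Summing over all $n^2$ pairs gives
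$$Q=st+(s'-s)t'=s't'+s\sum_w\Delta y_w.$$
Along any one perfect matching, the $q_{mw}$ sum to at most $\min(s,t)+\min(s'-s,t')\le\sqrt{2Q}$. With $\theta=1-n^{-1/2}$, both matchings are therefore stable with conditional probability at most
$$\exp\big(-Q+2\sqrt{2Q}\big)\le\exp\big(-\theta Q+2\sqrt n\big).\tag{2}$$

Integrating $e^{-\theta Q}$ over all $y',\Delta y\ge0$ gives $\theta^{-n-\ell}(s')^{-n}s^{-\ell}$. For each $D$ there are at most $n!\,\ell!$ pairs $(\alpha,\beta)$. Passing from $x,\Delta x$ to their sums, and adding over all $D$ of size $\ell$, yields the density
$$\binom n\ell n!\,\ell!\cdot\frac{s^{n-1}}{(n-1)!}\cdot\frac{(s'-s)^{\ell-1}}{(\ell-1)!}\cdot\frac{1}{(s')^{n}s^{\ell}}=\frac{n^2}{ss'}\binom{n-1}{\ell-1}(1-\lambda)^{\ell-1}\lambda^{n-\ell}.$$
So, for any set $\mathcal S$, the expected number of stable pairs $\alpha<\beta$ with $(D,x,s')\in\mathcal S$ is at most
$$e^{O(\sqrt n)}\,n^2\iint_{s<s'}\Pr\nolimits_{s,s'}(\mathcal S)\,\frac{ds\,ds'}{ss'}.\tag{3}$$
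Under $\Pr_{s,s'}$, we have $\ell-1\sim\mathrm{Bin}(n-1,1-\lambda)$, the set $D$ is a uniform $\ell$-subset of $M$, and $x/s$ is independent of $D$ and uniform on the simplex.

**(a) and (b).** Under $\Pr_{s,s'}$, Hoeffding's inequality gives $\ell=(1-\lambda)n+O(\delta n)$ and $|P\setminus D|=\lambda|P|+O(\delta n)$. For $0<i<n$, the sum of $i$ given coordinates of $x/s$ is distributed as the $i$-th smallest of $n-1$ uniform variables. It therefore equals $i/n+O(\delta)$.

Each of these estimates fails with probability $e^{-\Omega(n^{3/5})}$, so (3) proves both claims for $\alpha<\beta$. For $\alpha=\beta$, part (a) is trivial, and (b) follows in the same way from (1).

**(c)** If $\beta$ covers $\alpha$, Proposition 2 excludes the whole rectangle $[0,x'_m]\times[0,y_w]$. We may thus replace $q_{mw}$ by $x'_my_w$, and $Q$ by $s't'+s'\sum_w\Delta y_w$. The bound (2) remains valid, and the integral over $\Delta y$ gains a factor $\lambda^\ell$. For $\lambda\le1-\delta$,
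$$\mathbb E_{s,s'}\,\lambda^{\ell}\le\big(1-(1-\lambda)^2\big)^{n-1}=e^{-\Omega(n^{3/5})}.$$
Again (3) proves the claim.

**A union bound.** If $s'\le3L$, the $q_{mw}$ sum to at most $3L$ along each matching. We can then replace (2) by $n^6e^{-Q}$. Hence the expected number of stable pairs $\alpha<\beta$ with $s'\le3L$ is $n^{O(1)}$.

Call edge costs *typical* if they satisfy the product formula in Lemma 3(a), the bound in Lemma 3(b), and parts (a) and (b) above. Given the edge costs and the stability of both matchings, the other pairs remain independent. Each is uniform on the complement of its blocking region. We obtain the following principle.

> $(\star)$ Suppose a property of stable pairs $\alpha<\beta$ with $s(\beta)\le3L$ has conditional failure probability $n^{-\omega(1)}$, uniformly over typical edge costs. Then q.s. all such pairs have it.

**(d)** Fix $b\notin D$. For $z\ne\alpha(b)$, the events $y'_z<Y_{bz}<y_z$ are conditionally independent. Each has probability at least $(1-x_b)\Delta y_z\ge\Delta y_z/2$. For typical costs,
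$$\sum_z\Delta y_z=t-t'=\frac ns\big(1-\lambda+O(\delta)\big)=\Omega(n^{5/6}/L).$$
The probability that none of the events occurs is therefore $n^{-\omega(1)}$. Take a union over $b$ and apply $(\star)$. ∎

### B.3 Proof of Lemma 5

Let $\alpha,\beta$ be stable with $s(\alpha)\le s(\beta)$. Put $\gamma=\alpha\wedge\beta$ and $\eta=\alpha\vee\beta$. Then $s(\gamma)+s(\eta)=s(\alpha)+s(\beta)$. Moreover $D(\gamma,\alpha)=D(\beta,\eta)$, because both sets consist of the men who strictly prefer $\beta$ to $\alpha$.

Put $g_1=s(\alpha)/s(\gamma)$ and $g_2=s(\beta)/s(\gamma)$, so that $1\le g_1\le g_2$. Applying Lemma 4(a) to both pairs gives
$$O(\delta)=\frac{g_2}{g_1+g_2-1}-\frac1{g_1}=\frac{(g_1-1)(g_2-1)}{g_1(g_1+g_2-1)}\ge\frac12\Big(1-\frac1{g_1}\Big)^2.$$
Hence $s(\eta)-s(\beta)=s(\alpha)-s(\gamma)=O(n^{-1/10})\,s(\alpha)$.

The meet of a family equals the meet of at most $n$ of its members, one for each man. It can be formed in $\lceil\log_2n\rceil$ rounds of pairwise meets. Each round reduces the smallest level by a relative amount $O(n^{-1/10})$. The total relative loss is $O(Ln^{-1/10})$, which is below $n^{-1/11}$ for large $n$. The argument for joins is the same. ∎

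### B.4 Proof of Lemma 6

Consider the stable matchings below $\nu$ whose level is less than $(1-n^{-1/12})s(\nu)$. If there are none, truth-telling suffices. Otherwise let $\alpha\le\nu$ be their join. By Lemma 5, $s(\alpha)\le(1-n^{-1/6})s(\nu)$ for large $n$.

The man $b=\mu(w)$ is matched to $w$ in both $\alpha$ and $\nu$. Lemma 4(d) provides a woman $z$ with $\nu(z)\succ_z b\succ_z\alpha(z)$. By Lemma 2, the strategy $(w,z)$ is many-for-all, and has a stable outcome $\nu'\le\nu$ with $\nu'(z)\succ_z\alpha(z)$. Thus $\nu'\not\le\alpha$, and the definition of $\alpha$ gives the bound on $s(\nu')$. ∎

### B.5 Proof of Lemma 7

**(a)** W.h.p. $|s(\mu)-L|\le\sqrt L$. By Lemmas 3(c) and 4(c), a maximal chain then contains a matching whose level is within $\sqrt L$ of $\tau L$. It therefore suffices to prove the following claim. Q.s., for all stable $\alpha<\beta$ with levels within $\sqrt L$ of $L$ and $\tau L$, respectively, some woman has at most $k$ suitors at $\beta$, all in $U=P\setminus D(\alpha,\beta)$.

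We use $(\star)$. For typical edge costs, all $x'_m$ are at most $h$, and
$$\sigma:=\sum_{m\in U}x_m=(\rho/\tau+o(1))L.$$
Hence $|U|\ge\sigma/h=n^{1-o(1)}$.

Let $w\in\alpha(U)$, so that $y_w=y'_w$. Each man $m\ne\alpha(w)$ is her suitor at $\beta$ independently, with conditional probability
$$\frac{x'_m(1-y_w)}{1-x'_my_w}\le x'_m.$$
Raising these probabilities to $x'_m$ can only reduce the chance that $w$ is as required.

Since $\tau^*>1$, we have $c>0$. Put $c'=\min(c,\rho/\tau)$ and $j=\min(k-1,\lfloor c'L\rfloor)$, so that $j=(c'+o(1))L$. With the raised probabilities, the chance that $w$ has exactly $j$ suitors besides her partner, all in $U$, is at least
$$\prod_m(1-x'_m)\cdot\frac{(\sigma-jh)^j}{j!}=n^{-(\tau-c'+c'\ln(c'\tau/\rho))+o(1)}=n^{-F(\tau)+o(1)}.$$
Different women are conditionally independent. All women in $\alpha(U)$ therefore fail with probability at most $\exp(-n^{1-F(\tau)-o(1)})$. Since $F(\tau)<1$, the principle $(\star)$ applies.

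**(b)** We may assume that $s(\mu)\le L+\sqrt L$ and that $x_m(\mu)\le h$ for all $m$. Fix a man $b$ and a woman $w$. We bound the probability that $\mu(w)=b$ and that $w$ is an anchor, of the stated kind, of some $\nu$ with $s(\nu)\ge\tau L$.

Delete $b$ and $w$. What remains is a uniformly random market $I'$, independent of $X_{bw}$ and of all $X_{mw}$. Lemmas 4 and 5 hold q.s. in $I'$. On the event in question, $\mu$ and $\nu$ restrict to stable matchings $\mu^-$ and $\nu^-$ of $I'$.

Define three matchings that depend on $I'$ alone:

- $\alpha_0$ is the join of its stable matchings of level at most $L+\sqrt L$;
- $\beta$ is the meet of its stable matchings of level at least $\tau L-1$;
- $\alpha=\alpha_0\wedge\beta$.

On our event these exist, with $\mu^-\le\alpha_0$ and $\beta\le\nu^-$. Let $U$ be the set of men of $I'$ in $P\setminus D(\alpha,\beta)$. By Lemmas 5 and 4(b),
$$s(\beta)\ge(\tau-o(1))L,\qquad\sum_{m\in U}x_m(\beta)\le(\rho/\tau+o(1))L.$$

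Let $S$ be the set of men $m$ of $I'$ with $X_{mw}<x_m(\beta)$. They are all suitors of $w$ at $\nu$. A man in $D(\alpha,\beta)$ strictly prefers $\alpha_0$ to $\beta$, and hence $\mu$ to $\nu$. Our event therefore forces $S\subseteq U$ and $|S|\le k$.

Given $I'$, the men belong to $S$ independently, with probabilities $x_m(\beta)$. For $0<\zeta\le1$, this gives
$$\Pr(S\subseteq U,\ |S|\le k\mid I')\le\zeta^{-k}\,\mathbb E\big[\zeta^{|S|}\mathbf 1_{S\subseteq U}\mid I'\big]\le\zeta^{-k}\exp\Big(-s(\beta)+\zeta\sum_{m\in U}x_m(\beta)\Big).$$
Take $\zeta=\min(1,c\tau/\rho)$, or let $\zeta$ tend to $0$ slowly if $c=0$. The bound becomes $n^{-F(\tau)+o(1)}$.

The independent requirement $X_{bw}\le h$ has probability $h$. Summing over the $n^2$ pairs $(b,w)$ gives $n^{1-F(\tau)+o(1)}$, which tends to $0$. ∎

### B.6 Proof of Theorem 3

**Reduction to moments.** Let $T$ be the maximum of $s(\nu)/s(\mu)$ over stable $\nu$ with an anchor. By Lemma 7(b), w.h.p. all such $\nu$ have level at most $2L$. Lemmas 1, 4(a) and 6 then give
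$$N/n=1-1/T+O(n^{-1/12})$$
for both versions of $N$.

Fix $r$, and define $\tau=\tau_n>0$ by $\tau-1/\tau=1+r/L$. Then $\tau=\varphi+O(1/L)$ and
$$1-\frac1\tau=\frac1{\varphi^2}+\frac{r+o(1)}{(1+\varphi^2)L}.$$
Let $Z$ count the women who are anchors of some stable matching of level at least $\tau s(\mu)$. Then $T<\tau$ exactly when $Z=0$. Since the claimed limit is continuous in $r$, it suffices to show that $\Pr(Z=0)\to1/(1+\varphi e^{-r})$.

Fix $K>0$, and let $E_K$ be the event $|s(\mu)-L|\le K$. We will show that for every fixed $j\ge0$,
$$\mathbb E\big[Z(Z-1)\cdots(Z-j+1);\,E_K\big]\longrightarrow M_j:=\mathbb E\big[(\varphi e^{-r-G})^j;\,|G|\le K\big].\tag{4}$$
The Bonferroni inequalities then give
$$\Pr(Z=0,\,E_K)\to\mathbb E\big[\exp(-\varphi e^{-r-G});\,|G|\le K\big].$$
Since $e^{-G}$ is a standard exponential variable, letting $K\to\infty$ proves the theorem.

**Deleting $j$ couples.** The case $j=0$ is Lemma 3(c), so let $j\ge1$. Fix disjoint pairs $(b_1,w_1),\dots,(b_j,w_j)$. There are $(1+o(1))n^{2j}$ such sequences. Let $\mathcal A$ be the event that $E_K$ holds and that, for each $i$, we have $\mu(w_i)=b_i$ and $w_i$ is counted by $Z$. We must show that $\Pr(\mathcal A)=(M_j+o(1))n^{-2j}$.

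Let $I'$ be the market without these $2j$ agents, and let $\mu'$ be its DA outcome. For a matching $\gamma$ of $I'$, let $\hat\gamma$ be $\gamma$ together with the $j$ pairs. We may assume the q.s. conclusions of Lemmas 3–5 in both markets. For stable matchings $\gamma$ and $\alpha\le\beta$ of $I'$, define two events.

- $B_i(\gamma)$: we have $X_{b_iw_i}\le h$, and $b_i$ does not block $\hat\gamma$ with any woman of $I'$.
- $C_i(\alpha,\beta)$: every man $m$ of $I'$ with $X_{mw_i}<x_m(\beta)$ lies outside $D(\alpha,\beta)$ and has $Y_{mw_i}>Y_{b_iw_i}$.

Given $I'$, the $2j$ events $B_i,C_i$ depend on disjoint sets of costs, so they are independent. If $s(\gamma)\sim L$, Lemma 3(a) gives
$$\Pr(B_i(\gamma)\mid I')=\int_0^h\prod_u\big(1-x\,y_u(\gamma)\big)\,dx\sim\frac1{t(\gamma)}\sim\frac Ln.\tag{5}$$
If $s(\alpha)\sim L$ and $s(\beta)\sim\varphi L$, put $D=D(\alpha,\beta)$. Lemma 4(b) gives $\sum_{m\notin D}x_m(\beta)=s(\alpha)^2/s(\beta)+o(1)\sim L/\varphi$. Together with Lemma 3(b), this yields
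$$\Pr(C_i(\alpha,\beta)\mid I')=\prod_{m\in D}\big(1-x_m(\beta)\big)\int_0^1\prod_{m\notin D}\big(1-y\,x_m(\beta)\big)\,dy\sim\frac\varphi L\exp\Big(\frac{s(\alpha)^2}{s(\beta)}-s(\beta)\Big).\tag{6}$$

Suppose $|s(\mu')-L|\le K+1$. Let $\beta^-$ be the meet of the stable matchings of $I'$ of level at least $\tau s(\mu')-1/L$. Let $\beta^+$ be the one of least level among those of level at least $\tau s(\mu')+1/L$. By Lemmas 3(c), 4(c) and 5, both exist and have level $\tau s(\mu')+o(1)$. Define
$$\mathcal A^\pm=\big\{|s(\mu')-L|\le K\mp1/L\big\}\cap\bigcap_{i=1}^j\big(B_i(\mu')\cap C_i(\mu',\beta^\pm)\big).$$
By (5) and (6), each index $i$ contributes a factor $(1+o(1))\,\varphi e^{-r-(s(\mu')-L)}/n^2$. Lemma 3(c), applied to $I'$, then gives $\Pr(\mathcal A^\pm)=(M_j+o(1))n^{-2j}$. It remains to show that $\mathcal A\setminus\mathcal A^-$ and $\mathcal A^+\setminus\mathcal A$ have probability $o(n^{-2j})$.

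**Upper bound.** Suppose $\mathcal A$ holds. For each $w_i$, choose a matching witnessing that she is counted by $Z$, and let $\nu$ be the meet of these matchings. Every $w_i$ is an anchor of $\nu$. Hence $\mu$ and $\nu$ restrict to stable matchings $\mu^-\ge\mu'$ and $\nu^-$ of $I'$. By Lemmas 5 and 3(b), $s(\nu^-)\ge\tau s(\mu)-1/L$.

*Case I* (when $\mu^-=\mu'$). Then $|s(\mu)-s(\mu')|\le jh$, and each $B_i(\mu')$ holds because $\mu$ is stable. Also $\beta^-\le\nu^-$. Each $C_i(\mu',\beta^-)$ therefore holds, because $\nu$ is stable and $w_i$ is an anchor of it. So $\mathcal A^-$ holds.

*Case II* (when $\mu^-\ne\mu'$). Then $\hat\mu'<\mu$, so $\hat\mu'$ has a blocking pair. This pair does not lie inside $I'$. It does not contain any $w_i$, since it would then block $\mu$ as well. Hence some $B_i(\mu')$ fails.

In $I'$, let $\alpha_0$ be the join of the stable matchings of level at most $L+K$. Let $\beta$ be the meet of those of level at least $\tau(L-K)-1$, and let $\alpha=\alpha_0\wedge\beta$. Then $\mu^-\le\alpha_0$ and $\beta\le\nu^-$. The first inequality shows that every $B_l(\alpha_0)$ holds. As in Appendix B.5, the two together show that every $C_l(\alpha,\beta)$ holds.

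By Lemmas 3(c), 4(c) and 5,
$$L-O(\sqrt L)\le s(\mu')\le s(\alpha)\le s(\alpha_0)\le L+O(1),\qquad s(\beta)=\varphi L+O(1).$$
So, by (6), each $C_l(\alpha,\beta)$ has conditional probability $O(1/(nL))$. By (5), the nested events $B_i(\mu')\subseteq B_i(\alpha_0)$ both have conditional probability $(1+o(1))L/n$. Their difference thus has conditional probability $o(L/n)$. By independence, Case II has probability $o(n^{-2j})$.

**Lower bound.** For a woman $u$ of the full market, consider the men of $I'$ who strictly prefer her to their $\mu'$-partners. If there are any, let $f(u)$ be the $\mu'$-partner of her favorite among them. Let $R$ consist of $w_1,\dots,w_j$ and all women reached from them by at most $n^{5/6}$ applications of $f$.

Let $\mathcal B$ be the event that $X_{b_iu}\le h$ for some $i$ and some $u\in R\setminus\{w_i\}$. Neither $R$ nor the events $C_i(\mu',\beta^+)$ depend on any of the costs $X_{b_lu}$. Since $\mathcal A^+$ requires $X_{b_iw_i}\le h$ for all $i$,
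$$\Pr(\mathcal A^+\cap\mathcal B)=O\big((nL)^{-j}\,h^{j+1}\,n^{5/6}\big)=o(n^{-2j}).$$

Suppose now that $\mathcal A^+$ holds and $\mathcal B$ does not. Then each $b_i$ prefers $w_i$ to every other woman in $R$, including the other $w_l$. Together with the events $B_i$ and $C_i$, this makes both $\hat\mu'$ and $\hat\beta^+$ stable. It also shows that every suitor of $w_i$ at $\hat\beta^+$ has the same partner in both matchings.

If $\hat\mu'=\mu$, then each $w_i$ is an anchor of $\hat\beta^+$. Moreover $E_K$ holds, and $s(\hat\beta^+)\ge\tau(s(\mu')+jh)\ge\tau s(\mu)$. So $\mathcal A$ holds.

Suppose instead that $\hat\mu'\ne\mu$. Then $\hat\mu'$ covers some stable matching $\gamma$. By Lemma 4(a) and (c), only $O(n^{4/5})$ women have different partners in the two. One of them is some $w_i$, since otherwise $\gamma$ would restrict to a stable matching of $I'$ strictly below $\mu'$.

Follow the cycle $u_0=w_i$, $u_{p+1}=\hat\mu'(\gamma(u_p))$, and stop at the first $p$ for which $\gamma(u_p)$ is a deleted man $b_l$. This happens by the time the cycle closes, so $p=O(n^{4/5})$. By Proposition 2, each $\gamma(u_q)$ is $u_q$'s favorite among the men who strictly prefer her to their $\hat\mu'$-partners. Hence $u_{q+1}=f(u_q)$ for all $q<p$, and $u_p\in R$. But $b_l$ strictly prefers $u_p$ to $w_l$, which is a contradiction.

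Thus $\mathcal A^+\setminus\mathcal A$ has probability $o(n^{-2j})$. This proves (4) and the theorem. ∎
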